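# Factorially Many Equilibria and Tight Lower Bounds in Generalized Interdependent Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan and Ortiz compute all Nash equilibria (NE) of a generalized interdependent-security (IDS) game in polynomial time when the players exhibit strategic complementarity (SC) and each transfer probability depends only on its source. For general transfers they give NP-hardness evidence. We show that the true barrier is factorial.

We construct $n$-player IDS games of polynomial description length with at least $n!\,e^{-7\sqrt{n\ln n}}$ regular totally mixed NE. Up to a subexponential factor, this is the maximum over *all* two-action games. For even $n$, we obtain at least $n!/2^n$ such NE on the complete graph with transfer probabilities that depend only on the destination. Both constructions use transfer probabilities close to 1. With small transfer probabilities and at most $d$ parents per player, the maximum is exactly $(d!)^{n/d}$ whenever $2d$ divides $n$. These counts hold for every assignment of SC and strategic-substitutability (SS) types to the players.

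The barrier remains when there is little to output. Under the Exponential Time Hypothesis, it takes $n^{\Omega(n)}$ time to decide whether an SS or SC+SS game has a second exact NE, or whether an SC game has a fourth. This holds even when all direct risks and transfer probabilities are at most $1/n^2$, and it is tight up to the constant in the exponent.

## 1 Introduction

In an *interdependent security (IDS) game* [2], each agent decides whether to pay for protection, knowing that unprotected agents may pass a bad event on to others. In the *$\alpha$-IDS games* of Chan and Ortiz [1], protection can also block part of this transferred risk. Some agents then prefer to invest when their surroundings are safe (the *SC players*), and others when their surroundings are dangerous (the *SS players*).

Consider two airports that exchange luggage, each served by two airlines. An airline that does not screen bags endangers both airlines at the other airport. Suppose the danger depends on who *receives* the bags. Each airport has a careful airline, reached with probability $1/4$, and a careless one, reached with probability $1/2$. Choose the screening costs so that an airline is indifferent when the two airlines at the other airport skip screening with probabilities $1/3$ and $2/3$. It makes no difference which of those two uses which probability, so there are four equilibria in which everybody randomizes.

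With ten airlines per airport and ten levels of care, the same reasoning gives $(10!)^2\approx1.3\times10^{13}$ equilibria. Yet there are only $3^{20}\approx3.5\times10^9$ ways to partition the twenty airlines into those that invest, those that randomize, and those that do not invest.

The algorithms of Kearns and Ortiz [3] and of Chan and Ortiz search over exactly these partitions. They assume *uniform transfers*, meaning that a transfer probability depends only on its source. The indifference conditions are then linear after taking logarithms, so each partition carries at most one regular NE. Chan and Ortiz compute all NE in $O(n^4)$ time in the SC case, and note that all partitions can be tried in $O(n3^n)$ time in the SS case. For general transfers they prove that the pure-Nash-extension problem is NP-complete. That problem can be solved by inspecting $2^n$ profiles, so its hardness leaves room for a single-exponential algorithm that computes all NE. Our aim is to determine how much harder the general case really is.

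**Table 1: Largest number of regular totally mixed NE with $n$ players**

| Class of games | Number | Source |
|:--|:--:|:--:|
| $\alpha$-IDS, complete graph, source-dependent transfers | $1$ | [1, 3] |
| $\alpha$-IDS, low risk, at most $d$ parents, $2d$ divides $n$ | $(d!)^{n/d}$ | Theorem 1 |
| $\alpha$-IDS, complete graph, destination-dependent transfers, $n$ even | $\ge n!/2^n$ | Theorem 2 |
| $\alpha$-IDS, arbitrary transfers, $n\ge6$ | $\ge n!\,e^{-7\sqrt{n\ln n}}$ | Theorem 3 |
| All two-action games | $!n\approx n!/e$ | [4] |

The closest work on counting is that of McKelvey and McLennan [4], whose sharp bound for two-action games is the derangement number $!n$. Datta [5] extended the upper bound to graphical games. Later papers study the number of NE over all supports [6–8] and algebraic degrees [9, 10]. The extremal constructions in this line of work are free to choose the payoffs, typically as products of affine factors that change sign inside the strategy cube. In an IDS game every factor is positive inside the cube and all factors move in the same direction, so those constructions do not apply.

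On the computational side, deciding whether a second NE exists is NP-hard already for bimatrix games [11, 12]. There, however, support enumeration runs in single-exponential time. We know of no earlier superexponential lower bound for IDS games, either on the number of NE or on running time. Our contributions are as follows.

- We show that IDS games can have as many regular NE as any two-action game, up to a factor $e^{O(\sqrt{n\log n})}$. This includes the traditional model $\alpha\equiv1$, in which every player is SC. Listing all NE therefore takes $n^{(1-o(1))n}$ time unconditionally.

- We show that the polynomial-time algorithm for uniform-transfer SC games cannot survive exchanging "source" and "destination" in its hypothesis. We also find the exact maximum number of regular totally mixed NE for in-degree $d$, when $2d$ divides $n$. Table 1 summarizes these counts.

- Under the Exponential Time Hypothesis (ETH), we show that recognizing a complete list of at most three NE takes $n^{\Theta(n)}$ time, up to a polynomial in the input length. The same holds for testing a *single* partition, which takes linear time under uniform transfers. These bounds hold for SC, SS, and SC+SS games, even at low risk.

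All results concern exact equilibria.

## 2 $\alpha$-IDS games: model, solution concepts, and background

We use the model of [1]. Player $i$ has investment cost $C_i$, loss $L_i$, and direct risk $p_i$. Her investment fails against transferred risk with probability $\alpha_i$. The transfer probability from $j$ to $i$ is $q_{ji}$, with $q_{ii}=0$, and $j$ is a *parent* of $i$ if $q_{ji}>0$. Inputs are rational, and $\ell$ denotes their total bit length.

Let $x_i$ be the probability that $i$ invests, and let $y_i=1-x_i$. The *safety* of player $i$ is
$$s_i(\mathbf y)=\prod_{j\ne i}(1-q_{ji}y_j).$$
Investing costs $C_i+\alpha_i(1-s_i)L_i$, and not investing costs $[p_i+(1-p_i)(1-s_i)]L_i$. Let $\Gamma_i$ be the first cost minus the second. When $\alpha_i\ne1-p_i$,
$$\Gamma_i=L_i(1-p_i-\alpha_i)(s_i-\Delta_i),\qquad \Delta_i=1-\frac{C_i/L_i-p_i}{1-p_i-\alpha_i}.$$
We call $\Delta_i$ the *threshold* of player $i$. Her best responses are:

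| Type | $s_i<\Delta_i$ | $s_i=\Delta_i$ | $s_i>\Delta_i$ |
|:--|:--:|:--:|:--:|
| SC ($\alpha_i>1-p_i$) | $y_i=1$ | any $y_i$ | $y_i=0$ |
| SS ($\alpha_i<1-p_i$) | $y_i=0$ | any $y_i$ | $y_i=1$ |

Every threshold $\Delta\in(0,1)$ can be realized with either type, with $L_i=1$ and any direct risk $p\in(0,1/2)$. For SC take $\alpha_i=1$ and $C_i=p\Delta$. For SS take $\alpha_i=1-2p$ and $C_i=p(2-\Delta)$. We use these choices with $p=1/n^2$, and specify games by their transfer probabilities, thresholds, and types. In particular, all our SC games are traditional IDS games.

A game is *low-risk* if all $p_i$ and $q_{ji}$ are at most $1/n^2$. Low-risk games satisfy the normalization $p_i+\sum_jq_{ji}\le1$ used in the experiments of [1].

**Definition** A profile is an *NE* if every player best-responds. It partitions the players into the sets $I$, $P$, and $N$ of those with $x_i=1$, $0<x_i<1$, and $x_i=0$. It is *totally mixed* if $P$ contains everybody. It is *regular* if $\Gamma_i\ne0$ for all $i\notin P$ and the matrix $(\partial\Gamma_i/\partial y_j)_{i,j\in P}$ is invertible.

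Regular NE are isolated and persist under small changes of the parameters. Whatever the types, $\mathbf y\in(0,1)^n$ is an NE exactly when
$$s_i(\mathbf y)=\Delta_i\quad\text{for all }i.\tag{1}$$
It is regular exactly when the Jacobian of $(\ln s_i)_i$ is invertible there.

We use the following published results.

**Fact 1** (multihomogeneous Bézout bound; see [4, 5]) *In a two-action game on a directed graph, the number of regular totally mixed NE is at most the permanent of the adjacency matrix. In particular, it is at most $!n$.*

Summing over partitions, every $n$-player two-action game has at most $\sum_m\binom nm2^{n-m}m!\le e^2n!$ regular NE.

**Fact 2** (Brègman [15]; Egorychev and Falikman [16]) *An $n\times n$ zero-one matrix with row sums at most $d$ has permanent at most $(d!)^{n/d}$. If all its row and column sums equal $d$, its permanent is at least $n!\,(d/n)^n$.*

By the sparsification lemma [14], ETH is equivalent to the existence of $c>0$ such that 3-SAT with $M$ clauses has no $O(2^{cM})$-time algorithm.

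**Fact 3** (Socała [13, Theorem 5]) *From a 3-SAT formula with $M$ clauses one can compute, in polynomial time, two balanced complete bipartite graphs with nonnegative integer edge weights and $O(M/\log M)$ vertices, such that the formula is satisfiable if and only if the two graphs have perfect matchings of equal weight.*

We also use the invertibility of a *Cauchy matrix* $(1/(a_i-b_j))_{i,j}$, where all the $a_i$ and $b_j$ are distinct.

## 3 Lower bounds for $\alpha$-IDS games

We first construct games with many NE. We then turn to games with few NE in which it is hard to rule out one more.

### 3.1 Counting NE in $\alpha$-IDS games

#### 3.1.1 Low-risk $\alpha$-IDS games

The airport example rests on the classical fact that symmetric functions determine a multiset.

**Lemma 1 (Permutation Lemma)** *Let $z_1,\dots,z_m\in(0,1)$ be distinct, and let $\gamma_1,\dots,\gamma_m\in(0,1)$ be distinct. The solutions $\mathbf v$ of*
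$$\prod_{j=1}^m(1-\gamma_iv_j)=\prod_{r=1}^m(1-\gamma_iz_r),\qquad i=1,\dots,m,$$
*are exactly the $m!$ rearrangements of $\mathbf z$. The Jacobian is invertible at each of them.*

**Proof** Every rearrangement is a solution. Conversely, at a solution the polynomials $\prod_j(1-Xv_j)$ and $\prod_r(1-Xz_r)$ have degree at most $m$ and agree at $0,\gamma_1,\dots,\gamma_m$. They are therefore equal, so $\mathbf v$ is a rearrangement of $\mathbf z$. The logarithms of the left-hand sides have Jacobian $(1/(v_j-\gamma_i^{-1}))_{i,j}$, which is a Cauchy matrix. □

**Theorem 1** *Suppose $2d$ divides $n$, and fix any assignment of types. Among $n$-player $\alpha$-IDS games with at most $d$ parents per player, the maximum number of regular totally mixed NE is $(d!)^{n/d}$. A low-risk game attains it.*

**Proof** Facts 1 and 2 give the upper bound.

For the lower bound, take $n/(2d)$ disjoint copies of $K_{d,d}$, with edges in both directions. Let $z_r=r/(d+1)$ and $\gamma_i=i/(dn^2)$. The $i$th player on a side receives transfer probability $\gamma_i$ from every player on the opposite side, and has threshold $\prod_r(1-\gamma_iz_r)$. System (1) splits into $n/d$ independent copies of the system in Lemma 1. □

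Taking $d=n/2$ gives low-risk games with $((n/2)!)^2\ge n!/2^n$ regular totally mixed NE.

#### 3.1.2 Destination-uniform $\alpha$-IDS games

Call a game *destination-uniform* if there are $\gamma_i>0$ with $q_{ji}=\gamma_i$ for all $j\ne i$. This is the uniform-transfer condition with source and destination exchanged. Such a game is anonymous: a player's cost depends only on her action and on how many others invest.

Lemma 1 no longer applies, because each player is missing from her own product and this breaks the symmetry. We instead pass to a piecewise-linear system. If $x_j=\eta^t$ and $q_{ji}=1-\eta^c$ for small $\eta$, then $1-q_{ji}y_j$ has order $\eta^{\min(t,c)}$. Lifting solutions from such a limit is the idea behind Viro's method and its version for polynomial systems due to Sturmfels [17]. We need an explicit form of it for IDS games.

Fix nonnegative integer *caps* $c_{ji}$ with $c_{ii}=0$, and positive integer *targets* $\omega_i$. A vector $\mathbf t$ of positive integers is a *proper solution* if:

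- (a) $\sum_j\min(t_j,c_{ji})=\omega_i$ for every $i$;
- (b) $t_j\ne c_{ji}$ for all $i,j$;
- (c) the zero-one matrix $J$, with $J_{ij}=1$ exactly when $t_j<c_{ji}$, is invertible.

**Lemma 2 (Lifting Lemma)** *Let $\eta=1/(12n\cdot n!)$. For any assignment of types, the game with $q_{ji}=1-\eta^{c_{ji}}$ and $\Delta_i=\eta^{\omega_i}$ has at least as many regular totally mixed NE as there are proper solutions.*

Appendix A contains the proof. If the caps and targets are polynomial in $n$, so is the description length of the game.

For integers $0\le a\le m$, define
$$S_m(a)=\sum_{r=1}^m\min(2r-1,2a)=a^2+2a(m-a).$$

**Theorem 2** *For every even $n\ge2$ and every assignment of types, there is a destination-uniform $n$-player $\alpha$-IDS game, of description length polynomial in $n$, with at least $((n/2)!)^2\ge n!/2^n$ regular totally mixed NE.*

**Proof** Let $b=n/2$ and $K=4b$. Name the players $A_1,\dots,A_b,B_1,\dots,B_b$.

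**Choosing the parameters.** Every edge into $A_r$ has cap $2r$, and her target is $S_b(r)+2r(b-1)$. Every edge into $B_r$ has cap $2rK$, and her target is $b^2+KS_b(r)$.

**Two orderings give a solution.** Let $\beta_1,\dots,\beta_b$ be any ordering of $1,3,\dots,2b-1$, and give $B_r$ the value $\beta_r$. With $\beta_0=0$, put
$$\zeta_r=(2r-1)K+\beta_r-\beta_{r-1}.$$
Since $|\beta_r-\beta_{r-1}|<2b$, we have $(2r-2)K+2b<\zeta_r<2rK$. Give the distinct values $\zeta_1,\dots,\zeta_b$ to the $A$-players in any order. This produces $(b!)^2$ different vectors $\mathbf t$.

In the equation of $A_r$, the $B$-players contribute $S_b(r)$ and each other $A$-player contributes $2r$. In the equation of $B_r$, the other $B$-players contribute $b^2-\beta_r$, while the $A$-players contribute
$$\zeta_1+\dots+\zeta_r+2rK(b-r)=KS_b(r)+\beta_r.$$
The two terms $\beta_r$ cancel, so (a) holds.

**The solution is proper.** Each $\beta_r$ is odd and all caps are even. The bounds on $\zeta_r$ show that it equals no cap. Hence (b) holds.

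Suppose $J\mathbf u=0$. The row of $A_r$ says that $\mathbf u$ sums to zero over the $r$ lowest-valued $B$-players. So $\mathbf u$ vanishes on all $B$-players. The row of $B_r$ then says that $\mathbf u$ sums to zero over the $r$ lowest-valued $A$-players. So $\mathbf u=0$, and (c) holds. Lemma 2 completes the proof. □

#### 3.1.3 Arbitrary-transfer $\alpha$-IDS games

The preceding constructions confine each player to half of the available values, which costs a factor of about $2^n$. We now let nearly every player take nearly every value.

The idea is to omit a whole small block of players from the equations of that block's members. The omitted terms then depend on only two statistics of the block. An extra player absorbs one statistic, and we fix the other by the pigeonhole principle.

**Theorem 3** *For every $n\ge6$ and every assignment of types, there is an $n$-player $\alpha$-IDS game, of description length polynomial in $n$, with at least $n!\,e^{-7\sqrt{n\ln n}}$ regular totally mixed NE.*

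**Proof** Let $k\ge2$, $b\ge1$, and $M=kb$. We first construct a game with $k(b+1)$ players.

**The players.** There are *core players* $1,\dots,M$, divided into blocks $Q_g=\{(g-1)b+1,\dots,gb\}$ for $g=1,\dots,k$. There are also *helpers* $h_1,\dots,h_k$, and we write $h_{k+1}=h_1$.

The $g$th *team* is $T_g=Q_g\cup\{h_g\}$. Core player $i$ has *level* $a(i)=i$, and helper $h_g$ has level $a(h_g)=(g-1)b$. Thus $T_g$ has one member at each level from $(g-1)b$ to $gb$.

**A large family of permutations.** Call a permutation $\pi$ of the core players *admissible* if $\pi(Q_g)\cap Q_g=\emptyset$ for every $g$. The admissible permutations are counted by the permanent of a zero-one matrix whose row and column sums are all $M-b$. By Fact 2, their number is at least
$$M!\,(1-1/k)^{kb}\ge M!\,4^{-b}.$$
Define $H_g(\pi)=|\{j\in Q_g:\pi(j)>gb\}|$. The vector $(H_1(\pi),\dots,H_k(\pi))$ takes at most $(b+1)^k$ values. Hence some value $(H_1,\dots,H_k)$ is shared by a family $\mathcal F$ of admissible permutations with
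$$|\mathcal F|\ge M!\,4^{-b}(b+1)^{-k}.\tag{2}$$

**Choosing the parameters.** For $i\in T_g$, set
$$c_{ji}=\begin{cases}2a(i)&\text{if $j$ is a core player outside }Q_g,\\ M^2+2&\text{if }j=h_{g+1},\\ 0&\text{otherwise,}\end{cases}\qquad \omega_i=S_M(a(i))-2a(i)H_g+1.$$
Since $k\ge2$, we have $h_{g+1}\ne h_g$, so $c_{ii}=0$ for every player.

**Each $\pi\in\mathcal F$ gives a solution.** For core players put $t_j=2\pi(j)-1$. For helpers put
$$t_{h_{g+1}}=Z_g+1,\qquad\text{where}\quad Z_g=\sum_{j\in Q_g:\ \pi(j)\le(g-1)b}t_j\le M^2.$$
Consider $i\in T_g$ at level $a$. By admissibility, each $j\in Q_g$ satisfies either $\pi(j)\le(g-1)b$, in which case $t_j<2a$, or $\pi(j)>gb$, in which case $t_j>2a$. Therefore
$$\sum_{j\in Q_g}\min(t_j,2a)=Z_g+2aH_g.$$
The same sum over all core players equals $S_M(a)$. It follows that
$$\sum_j\min(t_j,c_{ji})=S_M(a)-(Z_g+2aH_g)+(Z_g+1)=\omega_i.$$
This proves (a). It also shows that $\omega_i\ge1$, because the left side includes the positive term of the helper.

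**The solution is proper.** Core values are odd and their caps are even. Helper values lie strictly between their two possible caps, $0$ and $M^2+2$. Hence (b) holds.

Suppose $J\mathbf u=0$. The row of the member of $T_g$ at level $a$ reads
$$u_{h_{g+1}}+\sum_{\substack{j\text{ core},\ j\notin Q_g\\ \pi(j)\le a}}u_j=0.$$
For $a\in Q_g$, subtract this team's row at level $a-1$ from its row at level $a$. Since $\pi^{-1}(a)\notin Q_g$, we obtain $u_{\pi^{-1}(a)}=0$. Thus $\mathbf u$ vanishes on all core players, and then on all helpers. Hence (c) holds.

Different permutations give different solutions, and all caps and targets are at most $M^2+2$. By Lemma 2, we have a game of polynomial description length with at least $|\mathcal F|$ regular totally mixed NE.

**Reaching exactly $n$ players.** Take $k=\lceil\sqrt{n/\ln n}\,\rceil$ and $b=\lfloor n/k\rfloor-1$. For $n\ge6$ we have $2\le k\le\lceil\sqrt n\,\rceil\le n/2$, so $b\ge1$. Also $n-k<k(b+1)\le n$.

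We add the missing players one at a time. A new player $i'$ takes over the incoming edges and threshold of an existing player $i$. Player $i$ now has only the parent $i'$, with transfer probability $1/2$ and threshold $3/4$. System (1) merely gains the independent equation $y_{i'}=1/2$, so the number of regular totally mixed NE is unchanged.

Finally, $M>n-2k$, so (2) is at least $n!\,4^{-b}n^{-3k}$. Using $b\le\sqrt{n\ln n}$ and $\ln n\le n/e$,
$$b\ln4+3k\ln n\le(3+\ln4)\sqrt{n\ln n}+3\ln n\le7\sqrt{n\ln n}.\qquad\square$$

Theorems 2 and 3 use transfer probabilities close to 1. The model allows this, although the normalization in the experiments of [1] does not. For low-risk games with $n$ even, we have located the maximum only between $n!/2^n$ and $!n$, and closing that gap remains open.

### 3.2 Computing all NE is hard even when there are few

One might still hope for an algorithm that is fast whenever its output is short. Our next result rules this out.

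**Theorem 4** *Assume ETH. There is a constant $c>0$ such that neither of the following problems can be decided in time $n^{cn}\operatorname{poly}(\ell)$, even for low-risk games.*

1. *Given an SS $\alpha$-IDS game and one regular pure NE, does the game have another NE? The same bound holds for SC+SS games.*
2. *Given an SC game with $\alpha\equiv1$ and three regular NE, does the game have another NE?*

We reduce from the following problem. Given an $m\times m$ integer matrix $W$, is there a permutation $\pi$ whose weight $W(\pi)=\sum_jW_{j\pi(j)}$ is zero?

By Fact 3, a formula with $M$ clauses reduces to this problem with $m=O(M/\log M)$. Place the first weight matrix and the negative of the second in two diagonal blocks. Fill the remaining entries with one plus the sum of all weights. Any permutation that leaves the diagonal blocks then has positive weight.

Lemma 1 lets $m$ players store a permutation. The next lemma uses only $m$ more variables to evaluate its weight. A *$\theta$-product* is a function $f(\mathbf w)=\prod_j(1-q_jw_j)$ with rational $q_j\in[0,\theta]$. Any such function can serve as a safety function.

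**Lemma 3 (Encoding Lemma)** *Given $W$ and a rational $\theta\in(0,1/4]$, one can compute in polynomial time $\theta$-products $f_0,\dots,f_{2m}$ on $[0,1]^{2m}$ and rationals $D_1,\dots,D_{2m},D^-,D^+$ with these properties.*

1. *$f_i(\mathbf 1)<D_i<1$ for $i\ge1$, and $f_0(\mathbf 1)<D^-<D^+<1$.*
2. *The system $f_i(\mathbf w)=D_i$ ($1\le i\le2m$) has exactly $m!$ solutions $\mathbf w^\pi$, indexed by the permutations $\pi$. Each lies in $(0,1)^{2m}$ and has an invertible Jacobian.*
3. *If $W(\pi)=0$, then $D^-<f_0(\mathbf w^\pi)<D^+$. Otherwise $f_0(\mathbf w^\pi)\notin[D^-,D^+]$.*

Appendix B contains the proof.

**Proof of Theorem 4** Apply Lemma 3 with $\theta=(8m+6)^{-2}$. As in classical uniqueness reductions [11, 12], our games have default equilibria, and have further ones exactly when the instance is positive. The name of a player also denotes her probability $y$ of *not* investing.

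**Players common to both games.** There are *variable players* $w_1,\dots,w_{2m}$, whose parameters we set later. For $1\le i\le2m$, the *equation player* $E_i$ has safety $f_i(\mathbf w)$ and threshold $D_i$. Define
$$F_0=f_0(\mathbf w),\qquad \kappa_0^\pm=D^\pm,$$
$$F_i=1-\theta E_i,\qquad \kappa_i^-=1-\tfrac{3\theta}4,\qquad \kappa_i^+=1-\tfrac\theta4\qquad(1\le i\le2m).$$
For $0\le i\le2m$, two *observers* $o_i^-$ and $o_i^+$ have safety $F_i$ and thresholds $\kappa_i^-$ and $\kappa_i^+$, respectively. Regardless of types, the following holds.

> $(*)$ If no permutation has weight zero, then every NE has $F_i\notin[\kappa_i^-,\kappa_i^+]$ for some $i$.

Otherwise every $E_i$ lies in $[1/4,3/4]$ and so is indifferent. Then $\mathbf w=\mathbf w^\pi$ for some $\pi$, and $F_0\in[D^-,D^+]$ forces $W(\pi)=0$.

**Completing the SS game.** Make all players SS and add two players $U$ and $V$.

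| Player | Safety | Threshold |
|:--:|:--|:--|
| $U$ | $\prod_{i=0}^{2m}(1-\theta o_i^-)$ | $(1-\theta)^{2m}(1-\theta/2)$ |
| $V$ | $(1-\theta U)\prod_{i=0}^{2m}(1-\theta o_i^+)$ | $1-\theta/2$ |
| $w_j$ | $(1-\theta V)(1-\theta E_j/2)$ | $(1-\theta)(1-\theta/4)$ |

Player $U$ strictly prefers $1$ if some parent plays $0$, and strictly prefers $0$ if all parents play $1$. Player $V$ strictly prefers $0$ if some parent plays $1$, and strictly prefers $1$ if all parents play $0$.

**No zero-weight permutation $\implies$ one NE.** Apply $(*)$ to any NE. If $F_i<\kappa_i^-$, then $o_i^-=0$, so $U=1$ and $V=0$. If $F_i>\kappa_i^+$, then $o_i^+=1$, so again $V=0$.

Each variable player now has safety at least $1-\theta/2$, which exceeds her threshold. Strict best responses give, in order,
$$\mathbf w=\mathbf 1,\qquad\mathbf E=\mathbf 0,\qquad o_0^\pm=0,\qquad o_i^\pm=1\ (i\ge1),\qquad U=1,\qquad V=0.$$
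So this profile is the only NE. It is a regular pure NE for every $W$, and we supply it with the game.

**A zero-weight permutation $\implies$ a second NE.** If $W(\pi)=0$, take
$$\mathbf w=\mathbf w^\pi,\qquad E_i=\tfrac12,\qquad o_i^-=1,\qquad o_i^+=0,\qquad U=0,\qquad V=1.$$
The variable and equation players are indifferent. Every $F_i$ lies strictly between $\kappa_i^-$ and $\kappa_i^+$, so all other players strictly best-respond.

To obtain an SC+SS game, add an isolated SC player with threshold $1/2$. She always invests, and nothing else changes.

**Completing the SC game.** Now make all players SC. Let $\mu=\theta/4$, and add four players $U,V,\sigma,\tau$ to the common ones.

| Player | Safety | Threshold |
|:--:|:--|:--|
| $U$ | $\prod_{i=0}^{2m}(1-\theta o_i^-)$ | $1-\theta/2$ |
| $V$ | $\prod_{i=0}^{2m}(1-\theta o_i^+)$ | $(1-\theta)^{2m}(1-\theta/2)$ |
| $\sigma$ | $1-\theta\tau$ | $1-\theta/2$ |
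| $\tau$ | $(1-\theta\sigma)(1-\mu U)$ | $1-\theta/2$ |
| $w_j$ | $(1-\theta\sigma)(1-\mu V)(1-\mu E_j/2)$ | $\Delta^*=(1-\theta/2)(1-\mu)(1-\mu/4)$ |

No SC player can negate a signal through her best response. Here the indifference of $\tau$ does so instead, by forcing $\sigma$ down when $U$ goes up.

Player $U$ strictly prefers $1$ if some parent plays $1$, and $0$ if all parents play $0$. Player $V$ strictly prefers $0$ if some parent plays $0$, and $1$ if all parents play $1$. By Lemma 3(1), $\mathbf w=\mathbf 0$ forces all equation players, all observers, $U$, and $V$ to $0$. Likewise, $\mathbf w=\mathbf 1$ forces all of them to $1$.

**No zero-weight permutation $\implies$ three NE.** Consider any NE. By $(*)$, some $o_i^-=1$ or some $o_i^+=0$. Hence $U=1$ or $V=0$, and in either case $V\le U$. There are three cases.

- If $\tau>1/2$, then $\sigma=1$. The safeties of $\tau$ and of every $w_j$ are then at most $1-\theta$. Since $\Delta^*\ge1-13\theta/16$, all these players play $1$. So everybody plays $1$.

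- If $\tau<1/2$, then $\sigma=0$. Each $w_j$ has safety at least $(1-\mu)(1-\mu/2)>\Delta^*$, so $\mathbf w=\mathbf 0$. Then $U=0$ and hence $\tau=0$. So everybody plays $0$.

- If $\tau=1/2$, then $\tau$ is indifferent, so $(1-\theta\sigma)(1-\mu U)=1-\theta/2$. Since $V\le U$, the safety of $w_j$ is
$$\Big(1-\frac\theta2\Big)\frac{1-\mu V}{1-\mu U}\Big(1-\frac{\mu E_j}2\Big)\ge\Big(1-\frac\theta2\Big)\Big(1-\frac\mu2\Big)>\Delta^*.$$
Thus $\mathbf w=\mathbf 0$, so $U=0$ and $\sigma=1/2$. Everybody except $\sigma$ and $\tau$ plays $0$.

For every $W$, these three profiles are NE in which all pure choices are strict. In the third, the Jacobian on $\{\sigma,\tau\}$ has zero diagonal and nonzero off-diagonal entries. So all three are regular, and we supply them with the game.

**A zero-weight permutation $\implies$ a fourth NE.** If $W(\pi)=0$, take
$$\mathbf w=\mathbf w^\pi,\qquad E_i=\sigma=\tau=\tfrac12,\qquad o_i^-=0,\qquad o_i^+=1,\qquad U=0,\qquad V=1.$$
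Every randomizing player has safety equal to her threshold, and every other player strictly best-responds.

**Running time.** Each game is computed in polynomial time and has $n\le8m+6$ players. Its transfer probabilities are at most $\theta\le1/n^2$, so it is low-risk. Starting from $M$ clauses, we have $n\log n=O(M)$. An $n^{cn}\operatorname{poly}(\ell)$-time algorithm with sufficiently small $c$ would therefore contradict ETH. □

The same games show that the subroutine of the uniform-transfer algorithms, which tests one partition, already carries the full difficulty. They also give a mixed-strategy counterpart of the pure-Nash-extension results of [1].

**Corollary 1** *Assume ETH. There is $c>0$ such that, for low-risk games of each of the three variants, no algorithm does any of the following in time $n^{cn}\operatorname{poly}(\ell)$.*

1. *Decide whether some NE has a given partition $(I,P,N)$.*
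2. *Decide whether some NE extends a given assignment of actions to two players.*
3. *List all NE of every game that has at most three, while never halting with an incomplete list on any other game.*

**Proof** In each game above, an NE with $U=0$ and $V=1$ exists exactly when some permutation has weight zero. The partition of the additional NE that we exhibited does not depend on that permutation. This proves (1) and (2). For (3), run the algorithm for its stated time bound. No permutation has weight zero exactly when the algorithm halts having listed only the supplied NE. □

Standard real algebraic geometry shows that the order of the exponent cannot be raised.

**Proposition 1** *In time $n^{O(n)}\operatorname{poly}(\ell)$, one can solve the decision problems in Theorem 4 and Corollary 1, and list all NE of any $\alpha$-IDS game that has finitely many.*

**Proof** Consider $s$ rational polynomials of degree at most $d$ in $n$ variables. One can compute a real algebraic point in every connected component of every realizable sign condition, together with its signs, in time $s^{n+1}d^{O(n)}$ times a polynomial in the coefficient length [18, Chapter 13].

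Apply this to the $3n$ polynomials $y_i$, $1-y_i$, and $\Gamma_i$, which have degree at most $n$. Their signs determine whether a point is an NE and, if so, its partition. If there are finitely many NE, all of them appear among the computed points. To exclude up to three given rational NE, add the squared distances to them to the list of polynomials. □

## 4 A Small Instance

The construction of Theorem 3 can be checked by hand for $k=4$, $b=1$, and $(H_1,\dots,H_4)=(1,1,0,0)$. The core players have targets $(6,9,16,17)$ and the helpers have targets $(1,6,13,16)$. Five admissible permutations have this value of $H$. Table 2 lists their proper solutions.

**Table 2: Proper solutions of an eight-player instance**

| $\pi$ | $(t_1,t_2,t_3,t_4)$ | $(t_{h_1},t_{h_2},t_{h_3},t_{h_4})$ |
|:--:|:--:|:--:|
| 2413 | $(3,7,1,5)$ | $(6,1,1,2)$ |
| 3412 | $(5,7,1,3)$ | $(4,1,1,2)$ |
| 3421 | $(5,7,3,1)$ | $(2,1,1,4)$ |
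| 4312 | $(7,5,1,3)$ | $(4,1,1,2)$ |
| 4321 | $(7,5,3,1)$ | $(2,1,1,4)$ |

For example, player 3 sees the other core players through cap $6$ and sees $h_4$ in full. Her equation is $3+6+5+2=16$ in the first row and $5+6+1+4=16$ in the third. Between these rows her own value, which is missing from her equation, grows by two, and the helper makes up the difference.

## A Proof of the Lifting Lemma

Fix a proper solution $\mathbf t$. Substitute $x_j=\eta^{t_j}e^{u_j}$ with $\mathbf u\in[-1,1]^n$. Then $0<x_j\le e\eta<1$.

Writing $t=t_j$ and $c=c_{ji}$, we have
$$1-q_{ji}y_j=\eta^c+x_j-\eta^cx_j=\eta^{\min(t,c)}e^{J_{ij}u_j}\big(1+\xi_{ij}(u_j)\big),$$
where
$$\xi_{ij}(u)=\begin{cases}\eta^{c-t}e^{-u}-\eta^c,&t<c,\\(\eta^{t-c}-\eta^t)e^u,&t>c.\end{cases}$$
By (b), these are the only cases. Every exponent of $\eta$ in $\xi_{ij}$ is a positive integer. Hence $|\xi_{ij}|$ and $|\xi_{ij}'|$ are at most $3\eta\le1/2$ on $[-1,1]$. It follows that $\ln(1+\xi_{ij})$ and its derivative are at most $6\eta$ in absolute value.

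By (a), the powers of $\eta$ in $s_i$ multiply to $\Delta_i$. Therefore
$$\big(\ln s_i-\ln\Delta_i\big)_i=J\mathbf u+\rho(\mathbf u),\qquad\rho_i(\mathbf u)=\sum_j\ln\big(1+\xi_{ij}(u_j)\big).$$
In the maximum norm and its induced matrix norm, $\|\rho\|\le6n\eta$ and $\|D\rho\|\le6n\eta$.

By (c), $J$ is an invertible zero-one matrix. Cramer's rule bounds each entry of $J^{-1}$ by $(n-1)!$ in absolute value, so $\|J^{-1}\|\le n!$. Our choice of $\eta$ now gives
$$\|J^{-1}\rho\|\le\tfrac12,\qquad\|J^{-1}D\rho\|\le\tfrac12.$$

Thus $\mathbf u\mapsto-J^{-1}\rho(\mathbf u)$ is a contraction of $[-1,1]^n$ into itself. Its fixed point solves (1), so it is a totally mixed NE. The Jacobian in the coordinates $\mathbf u$ is $J(\mathrm{Id}+J^{-1}D\rho)$, which is invertible. The change of coordinates from $\mathbf u$ to $\mathbf y$ has an invertible diagonal derivative, so this NE is regular.

Finally, $\eta<e^{-2}$, so the intervals $[\eta^t/e,\ e\eta^t]$ for different integers $t$ are disjoint. Different proper solutions therefore give different NE. □

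## B Proof of the Encoding Lemma

**Interpolating the weights.** For $i,r\in\{1,\dots,m\}$, put
$$z_r=\frac r{m+1},\qquad\gamma_i=\frac{\theta i}{2m},\qquad G_{ir}=\frac{z_r}{1-\gamma_iz_r}=\frac1{z_r^{-1}-\gamma_i}\in(0,2).$$
The matrix $G$ is the transpose of a Cauchy matrix, so it is invertible. In polynomial time we can therefore find rationals $a_{ij}$ with
$$\sum_{i=1}^ma_{ij}G_{ir}=W_{jr}\qquad\text{for all }j,r.$$
Let $\Lambda=1+2\sum_{i,j}|a_{ij}|$ and $\varepsilon=\theta/(8m\Lambda^2)$.

**Defining the products.** Write $\mathbf w=(v_1,\dots,v_m,u_1,\dots,u_m)$. For $1\le i\le m$, define
$$\begin{aligned}
f_i&=\prod_j(1-\gamma_iv_j),&D_i&=\prod_r(1-\gamma_iz_r),\\
f_{m+i}&=(1-\theta u_i)\prod_j\big(1-(\gamma_i+\varepsilon a_{ij})v_j\big),&D_{m+i}&=(1-\theta/2)D_i.
\end{aligned}$$
Also define
$$f_0=\prod_{i=1}^m(1-\theta u_i),\qquad D^\pm=(1-\theta/2)^m(1\pm\varepsilon/2).$$
Since $\varepsilon|a_{ij}|\le\theta/(16m)$, we have $0<\gamma_i+\varepsilon a_{ij}<\theta$. So all these functions are $\theta$-products, and all the data are computable in polynomial time.

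**Property 2.** By Lemma 1, the first $m$ equations hold exactly when $v_j=z_{\pi(j)}$ for some permutation $\pi$. Fix $\pi$ and put $\xi_{ij}=\varepsilon a_{ij}G_{i\pi(j)}$. Then
$$\sum_{i,j}|\xi_{ij}|\le\varepsilon\Lambda\le\theta/8,\qquad\sum_{i,j}\xi_{ij}=\varepsilon W(\pi).\tag{3}$$
Because $1-(\gamma_i+\varepsilon a_{ij})v_j=(1-\gamma_iv_j)(1-\xi_{ij})$, equation $m+i$ becomes
$$(1-\theta u_i)\prod_j(1-\xi_{ij})=1-\theta/2.\tag{4}$$
By (3), the product over $j$ lies in $[1-\theta/4,\ 1+\theta/4]$. So the left side of (4), which is affine in $u_i$, exceeds the right side at $u_i=0$ and is below it at $u_i=1$. There is exactly one solution $u_i$, and it lies in $(0,1)$. This defines $\mathbf w^\pi$.

The Jacobian is block triangular. One diagonal block is invertible by Lemma 1, and the other is a diagonal matrix with nonzero diagonal entries.

**Property 3.** Multiply (4) over all $i$ and take logarithms:
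$$\lambda:=\ln\frac{f_0(\mathbf w^\pi)}{(1-\theta/2)^m}=-\sum_{i,j}\ln(1-\xi_{ij}).$$
For $|\xi|\le1/2$ we have $|\ln(1-\xi)+\xi|\le\xi^2$. Hence (3) gives
$$|\lambda-\varepsilon W(\pi)|\le\varepsilon^2\Lambda^2\le\varepsilon/8.$$
If $W(\pi)=0$, then $|\lambda|\le\varepsilon/8$. Otherwise $W(\pi)$ is a nonzero integer, so $|\lambda|\ge7\varepsilon/8$. Both $\ln(1+\varepsilon/2)$ and $-\ln(1-\varepsilon/2)$ lie in $(\varepsilon/4,\ 3\varepsilon/4)$. So $f_0(\mathbf w^\pi)$ is strictly between $D^-$ and $D^+$ in the first case, and outside $[D^-,D^+]$ in the second.

**Property 1.** For $i\ge1$, the function $f_i$ is a nonconstant $\theta$-product that equals $D_i$ at an interior point. Hence $f_i(\mathbf 1)<D_i<f_i(\mathbf 0)=1$. Finally, $\varepsilon<\theta$ gives
$$D^+\le(1-\theta/2)(1+\varepsilon/2)<1,\qquad D^->(1-\theta/2)^{2m}>(1-\theta)^m=f_0(\mathbf 1).\qquad\square$$
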